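# On a Short Derivation of the Integral and Series Forms of the Polyanskiy-Poor-Verdú Converse Bound in AWGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equal-power codes on the AWGN channel, the Polyanskiy-Poor-Verdú converse bound is determined by two non-central chi-squared probabilities. Building on work of Temme, Erseghe expressed them by a single integral and by an asymptotic series. He also argued, with a final step read from a plot, that the first term of the series is an upper bound when the test threshold lies strictly between the two means of the test statistic. We give a short and entirely analytic proof of these three results. It rests on one identity: when the threshold is not at the mean, the tail beyond it equals its Chernoff bound times the average of a plane angle, divided by $\pi$. The series follows because the angle is bounded. The upper bound follows from $\arctan x\le x$ and an elementary estimate of the exponent.

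**Index Terms.** Converse, finite block-length regime, non-central chi-squared distribution, steepest descent.

## I. Introduction

The converse bound of Polyanskiy, Poor, and Verdú (PPV) [1] is a standard benchmark for codes of finite length $n$. On the additive white Gaussian noise (AWGN) channel it involves a missed detection (MD) and a false alarm (FA) probability. Both are non-central $\chi^2$ tails, and one is typically exponentially small.

Erseghe [2] gave a method for evaluating them. His main result has three parts:

1. an exact single-integral form [2, Theorems 3, 4];
2. an asymptotic series with computable coefficients [2, Theorems 5, 6];
3. a guarantee that, in a specified range of thresholds, the first term overestimates both probabilities at every $n$ [2, Theorem 9].

The integral and the series are imported in [2] from Temme [3]. The third part is reduced to an inequality in two variables, which is checked graphically.

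Steepest descent derivations of the integral also appear in [4, §5] and, for parallel channels, in [5]. Other approaches include saddlepoint expansions of the converse [6], general bounds on the saddlepoint error [7], and tail bounds in terms of Bessel functions [8].

In this paper we prove all three parts under the assumptions of [2], without using any result of [2]–[5]. Besides elementary analysis, we need only the Poisson mixture that defines the non-central $\chi^2$ law and Hankel's formula for $1/\Gamma$. The main observation is that the integrand of [2] is the derivative of an angle, and that the angle is much easier to estimate than its derivative.

Section II sets the notation. Section III states the results, and Section IV compares the argument with earlier ones. The proofs are in the Appendix.

## II. The Converse Bound

### A. The AWGN scenario

Consider a code of length $n$, rate $R>0$ and error probability $P_e\in(0,1)$. The noise has unit variance, and every codeword satisfies $\|\mathbf x\|^2=n\Omega$, where $\Omega>0$ is the signal to noise ratio.

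The PPV bound uses the Neyman-Pearson test between $\mathbf y\sim\mathcal N(\mathbf x,\mathbf I)$ and $\mathbf y\sim\mathcal N(\mathbf 0,(1+\Omega)\mathbf I)$. Completing the square shows that the test selects the first hypothesis when $\|\mathbf y-\frac{1+\Omega}{\Omega}\mathbf x\|^2\le n\lambda'$, for a threshold $\lambda'>0$. Its error probabilities are therefore

$$
P_{\rm MD}=\overline F_\chi\Big(n\lambda';\,n,\frac n\Omega\Big),\qquad
P_{\rm FA}=1-\overline F_\chi\Big(\frac{n\lambda'}{1+\Omega};\,n,\,n\frac{1+\Omega}{\Omega}\Big).
\tag{1}
$$

Here $\overline F_\chi(\cdot\,;n,s)$ is the upper tail of the $\chi^2$ law with $n$ degrees of freedom and non-centrality $s$. The converse [1, Theorems 28, 40] states that

$$
\begin{aligned}
R&\le\overline R=-\tfrac1n\log_2P_{\rm FA}, &&\text{with $\lambda'$ fixed by } P_{\rm MD}=P_e,\\
P_e&\ge\underline P_e=P_{\rm MD}, &&\text{with $\lambda'$ fixed by } P_{\rm FA}=2^{-nR}.
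\end{aligned}
\tag{2}
$$

Our subject is the evaluation of (1), and hence of $\overline R$ and $\underline P_e$.

### B. A common notation for the two probabilities

As in [2], we describe the threshold by a parameter $\gamma>0$:

$$
\lambda'=\frac{\Omega}{4s_\gamma^2},\quad s_\gamma=\sinh\gamma,\quad c_\gamma=\cosh\gamma,\quad \tau=\tanh\gamma,\quad \xi=\frac n{2s_\gamma}.
\tag{3}
$$

For real $\theta$ let $T(\theta)=\overline F_\chi(\xi e^{\theta};n,\xi e^{-\theta})$. Then

$$
\begin{aligned}
P_{\rm MD}&=T(\theta_{\rm MD}), &\theta_{\rm MD}&=\ln\big(\Omega/(2s_\gamma)\big),\\
P_{\rm FA}&=1-T(\theta_{\rm FA}), &\theta_{\rm FA}&=\theta_{\rm MD}-\ln(1+\Omega).
\end{aligned}
\tag{4}
$$

It suffices to study $T$, and we allow any real $n>0$. The argument $\xi e^\theta$ equals the mean $n+\xi e^{-\theta}$ exactly when $\theta=\gamma$. We also set

$$
a=e^{\theta-\gamma},\qquad \alpha(w)=c_\gamma-\cosh w+s_\gamma(w-\gamma),\qquad v=-\alpha(\theta)/s_\gamma .
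\tag{5}
$$

A subscript MD or FA indicates the corresponding choice of $\theta$. Logarithms, powers and arguments take their principal values.

## III. Evaluation of FA and MD Probabilities

### A. Integral form

Temme's steepest descent curve is

$$
t=e^{r+i\phi},\qquad \sinh r=s_\gamma\frac{\phi}{\sin\phi},\qquad -\pi<\phi<\pi,
\tag{6}
$$

with $r=\gamma$ at $\phi=0$. The equation for $r=r(\phi)$ says that $\alpha(r+i\phi)$ is real. Put

$$
h(\phi)=\alpha(r+i\phi)=c_\gamma-\cosh r\cos\phi+s_\gamma(r-\gamma),\qquad u=\operatorname{sign}(\phi)\sqrt{2h(\phi)}.
\tag{7}
$$

The Appendix shows that $u$ increases from $-\infty$ to $\infty$, so we may write $t=t(u)$. The two integrands of [2] are

$$
f(u)=\frac{t'(u)}{e^\theta-t(u)},\qquad
\tilde g(\phi)=\frac{e^{\theta-r}(\cos\phi+r'\sin\phi)-1}{e^{2(\theta-r)}-2e^{\theta-r}\cos\phi+1}.
\tag{8}
$$

For $\theta\ne\gamma$ we work instead with

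$$
\psi(u)=-\arg\frac{e^\theta-t(u)}{e^\theta-e^\gamma}.
\tag{9}
$$

This is the signed angle under which the arc from $t(0)=e^\gamma$ to $t(u)$ is seen from the point $e^\theta$. The fraction in (9) equals $1$ at $u=0$ and is non-real otherwise. Hence $\psi$ is smooth and odd, $|\psi|<\pi$, and $\psi'=\Im f$.

Let $U$ be the Rayleigh random variable with $\mathrm P[U>u]=e^{-\xi u^2/2}$ for $u\ge0$. Let $1(\cdot)$ be the unit step, with $1(0)=\frac12$.

**Theorem 1.** *For all $n>0$, $\gamma>0$ and real $\theta$,*

$$
T(\theta)=1(\gamma-\theta)+g\,e^{-nv/2},
\tag{10}
$$

*where*

$$
g=\frac1\pi\int_0^\infty\Im[f(u)]\,e^{-\xi u^2/2}\,du=\frac1\pi\int_0^\pi\tilde g(\phi)\,e^{-\xi h(\phi)}\,d\phi .
\tag{11}
$$

*If $\theta\neq\gamma$, then also*

$$
g=\frac1\pi\,\mathrm E[\psi(U)].
\tag{12}
$$

Together with (4), equations (10) and (11) give Theorems 3 and 4 of [2]. The convention $1(0)=1$ used there has to be corrected to $1(0)=\frac12$, which matters only at $\theta=\gamma$.

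### B. Asymptotic expansion

Averaging the Taylor polynomials of $\psi$ in (12) gives the series. Define

$$
D(x)=\frac{2}{x^2}\big[\cosh x-1+\tau(\sinh x-x)\big]=1+\frac{\tau}{3}x+\frac1{12}x^2+\cdots,
$$

and write $[x^j]$ for the coefficient of $x^j$ in a power series.

**Theorem 2.** *Let $\gamma>0$ and $\theta\ne\gamma$. Write $f(u)=i\sum_j c_ju^j$ near $u=0$, and let $d=\min(1,|a-1|)$. For every integer $K\ge1$ and every $n>0$,*

$$
\left|\,g-\frac1{2\sqrt\pi}\sum_{k=0}^{K-1}c_{2k}\frac{\Gamma(k+\frac12)}{\Gamma(\frac12)}\Big(\frac{4s_\gamma}{n}\Big)^{k+\frac12}\right|\le C_K\Big(\frac{\tau}{nd^2}\Big)^{K+\frac12},
\tag{13}
$$

*where $C_K$ depends only on $K$. The coefficients $c_{2k}$ are real and equal*

$$
c_{2k}=\frac{(-1)^k}{c_\gamma^{\,k+1/2}}\;[x^{2k}]\,\frac{D(x)^{-k-1/2}}{ae^{-x}-1}.
\tag{14}
$$

This contains Theorem 5 of [2] and also shows how the remainder depends on $\gamma$ and $\theta$. Formula (14) replaces the six-stage recursion of [2, Theorem 6] for the same coefficients.

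### C. The first two orders

Formula (14) gives $c_0=1/(\sqrt{c_\gamma}\,(a-1))$. For $k=1$ we insert $D^{-3/2}=1-\frac\tau2x+\frac{5\tau^2-3}{24}x^2+\cdots$. For fixed $\gamma$ and $\theta\ne\gamma$ the result is

$$
g=\frac{\sqrt{\tau/(\pi n)}}{a-1}\left\{1-\frac\tau n\left[\frac{9-12\tau+5\tau^2}{12}+\frac{3-\tau}{a-1}+\frac2{(a-1)^2}\right]+O(n^{-2})\right\},
\tag{15}
$$

in agreement with [2, (34)–(36)].

### D. On the sign of the single-term error

The threshold lies strictly between the means of the test statistic under the two hypotheses when

$$
\tfrac12\ln\Big(1+\frac{\Omega}{1+\Omega}\Big)<\gamma<\tfrac12\ln(1+\Omega).
\tag{16}
$$

This is the assumption of [2, Theorem 9]. In this range the single-term approximations $P^{(1)}_{\rm MD}$ and $P^{(1)}_{\rm FA}$ are the values of

$$
P^{(1)}=\sqrt{\frac{\tau}{\pi n}}\;\frac{e^{-nv/2}}{|a-1|}
\tag{17}
$$

at $\theta_{\rm MD}$ and $\theta_{\rm FA}$. Let $\overline R^{(1)}$ and $\underline P_e^{(1)}$ be obtained from (2) by using these approximations, at any $\gamma$ in the range (16) that meets the approximated constraint.

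**Theorem 3.** *Let $\gamma>0$, $\theta\ge-\gamma$ and $\theta\ne\gamma$. Then*

$$
|\psi(u)|\le|c_0|\,u\qquad\text{for all }u\ge0.
\tag{18}
$$

*Consequently, under (16) and for every $n>0$,*

$$
P_{\rm MD}\le P^{(1)}_{\rm MD},\qquad P_{\rm FA}\le P^{(1)}_{\rm FA},\qquad \overline R^{(1)}\le\overline R,\qquad \underline P_e\le\underline P_e^{(1)}.
\tag{19}
$$

The inequalities (19) are Theorem 9 of [2].

## IV. Relations with the Literature

### A. Comparison with earlier proofs

*Integral form.* The derivations in [3]–[5] start from an inversion integral on a vertical line. They move it to the descent curve and account for the pole. In [3] the pole is split off as an error function term, which [2] then removes. We write Hankel's formula on the curve from the outset. The denominator $e^\theta-t$ then comes from integrating an exponential or summing a geometric series, and the unit step is just the passage to the complementary event.

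*Series.* The remainder requires control of the integrand along the whole curve. In (12) this control is simply $|\psi|<\pi$.

*Single-term bound.* The proof in [2] aims at the pointwise inequality $\psi'/c_0\le1$. It factors this ratio, bounds each factor, and plots the product of the bounds. The corresponding result in [5, Theorem 9] takes the pointwise inequality as a hypothesis. We neither need nor prove that inequality. By (12) its integrated form (18) suffices, and this follows by comparing both $\psi$ and $u$ with the height $\Im t$.

The conditional accuracy test and the high signal to noise analysis in [2, Theorems 7, 10] are not revisited here.

### B. Sources of the ideas

The curve (6) and the variable $u$ are Temme's [3]. The expression for $h'$ and the comparison $e^{r-\gamma}\le\phi/\sin\phi$, both rederived below, appear in [2].

Formula (14) is an instance of Perron's formula for saddle point coefficients (see [9]). The termwise averaging is the usual argument for Watson's lemma. Watson [10, §8.5] bounded a Bessel function by its leading asymptotic term through a lower bound on the derivative of the exponent along a descent path, and our estimate of $h$ is of the same kind.

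We have not found the use of the angle form (12), or the inequalities (28) below, in earlier work on these probabilities.

## V. Conclusions

Identity (12) reduces the evaluation of the PPV bound in AWGN to the study of one angle. Its derivative gives the known integral form, and its Taylor polynomials give the asymptotic series. For $\theta\ge-\gamma$, $\theta\ne\gamma$, its modulus stays below its tangent at the origin. This proves the single-term bound throughout the range (16), with no numerical verification.

## Appendix

### Properties of the curve

The curve is symmetric about the real axis, so we take $0<\phi<\pi$. There $r$ increases from $\gamma$ to $\infty$. Since $e^{-p}\sinh p$ is increasing,

$$
e^{p-q}\le\frac{\sinh p}{\sinh q}\qquad(p\ge q>0).
\tag{20}
$$

Thus $1\le e^{r-\gamma}\le\phi/\sin\phi$. Together with $\phi\cot\phi\le1$ this gives

$$
|t|\ge e^\gamma,\qquad \Re t\le e^\gamma,\qquad|\Im t|\le\pi e^\gamma .
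\tag{21}
$$

The chain rule gives $h'/(r'+i)=s_\gamma-\sinh(r+i\phi)$. Taking imaginary parts and using (6), we get

$$
h'=(1+r'^2)\sin\phi\cosh r\ \ge\ s_\gamma\,\phi\coth r>0 .
\tag{22}
$$

Also $h(0)=0$, and $h\to\infty$ as $\phi\to\pi$. So $u$ is a valid parameter, and $t(u)$ is real-analytic for $u\ne0$.

Near $\phi=0$ put $x=\ln t-\gamma=i\phi+O(\phi^2)$. Since $2\alpha(\gamma+x)=-c_\gamma x^2D(x)$, we have

$$
u=-i\sqrt{c_\gamma}\;x\sqrt{D(x)} .
\tag{23}
$$

This map is invertible at $x=0$. Hence $t(u)$ is analytic at $u=0$ too, with $t'(0)=ie^\gamma/\sqrt{c_\gamma}$.

### Proof of Theorem 1

Let $p_m(y)=y^{m-1}e^{-y}/\Gamma(m)$ be the gamma density. Put $b=\frac12\xi e^\theta$, and let $N$ be Poisson with mean $\kappa=\frac12\xi e^{-\theta}$. The standard mixture form of the non-central $\chi^2$ law is

$$
T(\theta)=\mathrm E\int_b^\infty p_{n/2+N}(y)\,dy .
\tag{24}
$$

Hankel's formula [11, (5.9.2)] states that $1/\Gamma(m)=\frac1{2\pi i}\int e^{z}z^{-m}dz$. The path is any loop that comes from $\Re z=-\infty$ below the negative axis, passes to the right of $0$, and returns above the axis, with $\Im z$ bounded. By (6) and (21), every positive multiple of our curve is such a loop. Let $\mathcal L$ be the curve $z=e^{-\theta}t$. Rescaling gives

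$$
p_m(y)=\frac1{2\pi i}\int_{\mathcal L}e^{y(z-1)}z^{-m}\,dz\qquad(m,y>0).
\tag{25}
$$

By (21), $\Re z\le1/a\le|z|$ on $\mathcal L$. Suppose first that $\theta\ne\gamma$.

- If $a>1$, then $\Re z\le1/a<1$, and we integrate (25) over $y>b$.
- If $a<1$, then $|z|\ge1/a>1$. Repeated integration by parts gives $\int_0^bp_m=\sum_{j\ge1}p_{m+j}(b)$. We insert (25) and use $\sum_{j\ge1}z^{-j}=1/(z-1)$.

In both cases

$$
\int_b^\infty p_m(y)\,dy=1(\gamma-\theta)+\frac1{2\pi i}\int_{\mathcal L}e^{b(z-1)}z^{-m}\frac{dz}{1-z}.
\tag{26}
$$

Now set $m=n/2+N$ and average, using $\mathrm E[z^{-N}]=e^{\kappa(1/z-1)}$.

All these interchanges are dominated by a constant times $a^me^{b\Re z}$. We have $\mathrm E[a^N]<\infty$. The function $e^{b\Re z}$ is integrable along $\mathcal L$, because $\Re z\le-|z|/2$ and $|dz|\le d|z|+|z|\,d\phi$ for $\phi\ge2\pi/3$.

With $z=e^{w-\theta}$ and $w=r+i\phi$, the exponent after averaging is

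$$
b(z-1)+\kappa(1/z-1)-\tfrac n2\ln z=\xi\big[\alpha(\theta)-\alpha(w)\big]=-\tfrac12nv-\tfrac12\xi u^2 .
$$

Moreover,

$$
\frac{dz}{1-z}=f(u)\,du=\frac{r'+i}{e^{\theta-r-i\phi}-1}\,d\phi ,
$$

and the last fraction has imaginary part $\tilde g(\phi)$. Combining the two conjugate halves of $\mathcal L$ yields (10) and (11). Since $\psi'=\Im f$, $\psi(0)=0$ and $\psi$ is bounded, integration by parts gives

$$
\pi g=\int_0^\infty\psi(u)\,\xi u\,e^{-\xi u^2/2}\,du,
$$

which is (12).

For the remaining case, let $\theta\downarrow\gamma$ in (10) and (12). Bounded convergence gives $\pi T(\gamma)=\mathrm E[\psi_0(U)]$, where $\psi_0(u)=-\arg[(e^\gamma-t(u))/u]$. This function is smooth on $[0,\infty)$, with $\psi_0(0)=\pi/2$ and $\psi_0'=\Im f$. Integrating by parts gives $T(\gamma)=\frac12+g$, which is (10) because $v=0$. ∎

### Proof of Theorem 2

*Expansion.* The function $\psi$ is odd and analytic at $0$, with $\psi'=\Im f$. It is also bounded. Hence, for some $A$ independent of $n$,

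$$
\Big|\psi(u)-\sum_{k=0}^{K-1}\frac{\Re c_{2k}}{2k+1}\,u^{2k+1}\Big|\le A\,u^{2K+1}\qquad\text{for all }u\ge0 .
\tag{27}
$$

Insert this in (12) and use $\mathrm E[U^{2k+1}]=\Gamma(k+\frac32)(4s_\gamma/n)^{k+1/2}$. We obtain the sum in (13), with $\Re c_{2k}$ in place of $c_{2k}$, and an error of at most $\frac A\pi\Gamma(K+\frac32)(4s_\gamma/n)^{K+1/2}$.

*Coefficients.* We have $f(u)\,du=dx/(ae^{-x}-1)$. Substituting (23) in Cauchy's coefficient formula gives

$$
ic_{2k}=\frac1{2\pi i}\oint\frac{f(u)\,du}{u^{2k+1}}=\frac{i(-1)^k}{c_\gamma^{\,k+1/2}}\cdot\frac1{2\pi i}\oint\frac{D(x)^{-k-1/2}}{ae^{-x}-1}\,\frac{dx}{x^{2k+1}} .
$$

This is (14), and it shows that $c_{2k}$ is real. The expansion as stated in [2] is now proved.

*Dependence of the constant.* For $|x|\le1$ we have $|D(x)-1|\le2(e-\frac52)<\frac12$. So the map (23) satisfies $|u|\ge\frac23\sqrt{c_\gamma}\,|x|$ there. By Rouché's theorem it has an analytic inverse on $|u|<\frac23\sqrt{c_\gamma}$, with values in $|x|<1$.

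Put $\delta=d\sqrt{c_\gamma}/12$. For complex $|u|\le2\delta$ we then have $|e^x-1|\le2|x|\le d/2$. Thus $-\ln\big(1-\frac{e^x-1}{a-1}\big)$ is analytic in $u$ on this disc and has modulus less than $1$. Its imaginary part for real $u$ is $\psi$. By Cauchy's estimate, the $j$th Taylor coefficient of $\psi$ is at most $(2\delta)^{-j}$ in modulus.

For $u\le\delta$ we sum the omitted terms in (27). For $u>\delta$ we use $|\psi|<\pi$ and sum the retained terms. Both cases allow $A=(\pi+1)\delta^{-2K-1}$. This gives (13) with $C_K=(1+\frac1\pi)\,24^{2K+1}\,\Gamma(K+\frac32)$. ∎

### Proof of Theorem 3

Fix $0<\phi<\pi$. Put $\rho=e^{r-\gamma}\ge1$ and $Y=\rho\sin\phi=e^{-\gamma}\Im t$. We prove

$$
|a-1|\,|\psi|\ \le\ Y\ \le\ u/\sqrt{c_\gamma},
\tag{28}
$$

which implies (18).

*Right inequality.* Since $\coth r$ decreases with $\phi$, integrating (22) gives $2h\ge s_\gamma\phi^2\coth r$. By (6) and (20),

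$$
u^2\ \ge\ s_\gamma\phi^2\coth r=c_\gamma\sin^2\!\phi\;\frac{\sinh2r}{\sinh2\gamma}\ \ge\ c_\gamma Y^2 .
$$

*Left inequality.* If $a>1$, then $\rho\cos\phi\le1$ by (21), and so

$$
|\psi|=\arctan\frac{Y}{a-\rho\cos\phi}\le\frac Y{a-1}.
$$

Otherwise $e^{-2\gamma}\le a<1$, and

$$
|\psi|=\arg(\rho e^{i\phi}-a)=\phi+\arctan\frac{a\sin\phi}{\rho-a\cos\phi}\le\phi+\frac{a\sin\phi}{\rho(1-a)} .
$$

Therefore

$$
(1-a)|\psi|\ \le\ \phi-a\Big(\phi-\frac{\sin\phi}{\rho}\Big)\ \le\ \phi-e^{-2\gamma}\Big(\phi-\frac{\sin\phi}{\rho}\Big)=Y .
$$

The last equality is the equation of the curve, $(e^r-e^{-r})\sin\phi=(e^\gamma-e^{-\gamma})\phi$, divided by $e^\gamma$. This proves (28).

*Bounds on the probabilities.* By (12) and (18),

$$
|g|\le\frac{|c_0|}{\pi}\,\mathrm E[U]=\frac{\sqrt{\tau/(\pi n)}}{|a-1|}.
$$

From (4) we have

$$
e^{\theta_{\rm MD}-\gamma}=\frac{\Omega}{e^{2\gamma}-1},\qquad
e^{\theta_{\rm FA}-\gamma}=\frac{\Omega/(1+\Omega)}{e^{2\gamma}-1},\qquad
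e^{\theta_{\rm FA}+\gamma}=\frac{\Omega/(1+\Omega)}{1-e^{-2\gamma}} .
$$

So (16) gives $-\gamma<\theta_{\rm FA}<\gamma<\theta_{\rm MD}$. By (4) and (10), each of the two probabilities then equals $|g|e^{-nv/2}$ at its own value of $\theta$. The first two inequalities in (19) follow.

*Bounds on rate and error probability.* By (1) and (3), $P_{\rm MD}$ is strictly increasing in $\gamma$ and $P_{\rm FA}$ is strictly decreasing. Let $\gamma_*$ solve the exact constraint in (2). Let $\gamma_1$, in the range (16), solve its single-term version.

For the rate, $P_{\rm MD}(\gamma_1)\le P^{(1)}_{\rm MD}(\gamma_1)=P_{\rm MD}(\gamma_*)$, so $\gamma_1\le\gamma_*$. Hence $P_{\rm FA}(\gamma_*)\le P_{\rm FA}(\gamma_1)\le P^{(1)}_{\rm FA}(\gamma_1)$, which gives $\overline R^{(1)}\le\overline R$.

For the error probability, $P_{\rm FA}(\gamma_1)\le P^{(1)}_{\rm FA}(\gamma_1)=P_{\rm FA}(\gamma_*)$, so $\gamma_1\ge\gamma_*$. Hence $P_{\rm MD}(\gamma_*)\le P_{\rm MD}(\gamma_1)\le P^{(1)}_{\rm MD}(\gamma_1)$, which is $\underline P_e\le\underline P_e^{(1)}$. ∎

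## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[2] T. Erseghe, "On the evaluation of the Polyanskiy-Poor-Verdú converse bound for finite block-length coding in AWGN," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015; arXiv:1401.7169.

[3] N. M. Temme, "Asymptotic and numerical aspects of the noncentral chi-square distribution," *Comput. Math. Appl.*, vol. 25, no. 5, pp. 55–63, 1993.

[4] A. Gil, J. Segura, and N. M. Temme, "Computation of the Marcum Q-function," arXiv:1311.0681.

[5] T. Erseghe, "Coding in the finite-blocklength regime: Bounds based on Laplace integrals and their asymptotic approximations," arXiv:1511.04629.

[6] G. Vazquez-Vilar, "Error probability bounds for Gaussian channels under maximal and average power constraints," arXiv:1907.03163.

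[7] D. Anade, J.-M. Gorce, P. Mary, and S. Perlaza, "An upper bound on the error induced by saddlepoint approximations: Applications to information theory," arXiv:2007.05319.

[8] J. Segura, "Monotonicity properties and bounds for the chi-square and gamma distributions," arXiv:1406.6106.

[9] G. Nemes, "An explicit formula for the coefficients in Laplace's method," arXiv:1207.5222.

[10] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[11] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.
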